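# Lifetime-Free Robustness of Partially Observable Failing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small error in a condition monitoring model is repeated at every sampling epoch. We ask whether its cost must grow with the lifetime of the system. We study the choice of a maintenance time for a hidden, monotonically deteriorating Markov chain with at most $N$ states, whose nominal signal laws come from a fixed finite family. At every stage, an adversary who sees the hidden state may change each signal law by $\varepsilon$ in total variation, and each transition law by $\varepsilon$ times the probability of leaving the state. Losses are measured relative to the Lipschitz constant of the nominal value function. We prove that, for each fixed $N\ge2$, the loss of the best randomized policy tends to zero with $\varepsilon$, uniformly over all deterioration rates, rewards and discount factors, if and only if all relative entropies between the signal laws are finite. For bounded likelihood ratios and small $\varepsilon$, the loss is $O(\varepsilon^{1/8}\log(1/\varepsilon))$, and it is $O(\varepsilon)$ if different states also have different signal laws. The nominal Bayesian policy has no such guarantee: for every $\varepsilon>0$, it loses almost the whole value of monitoring in some two-state system.

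*Keywords:* condition-based maintenance; hidden Markov models; optimal stopping; model ambiguity; value of information; relative entropy.

## 1. Introduction

In condition-based maintenance, a decision maker watches noisy signals from a deteriorating system and decides when to stop it for repair. The Bayesian solution requires the deterioration rates and the signal distributions, and neither is known exactly. Kim (2016) therefore proposed a robust version of the problem, in which an adversary, nature, distorts the posterior distribution and its transitions. He also asked whether the error caused by a wrong model accumulates over time. His consistency results address this in the limit of infinite time, where the correct and incorrect posteriors both concentrate on the failure state. They do not bound the profit lost along the way.

There is good reason to fear that this loss is large. If each signal law is wrong by $\varepsilon$, the nominal and true laws of a long monitoring record can be nearly singular. A stage-by-stage comparison gives a loss of order $\varepsilon$ times the horizon, which says nothing about reliable equipment. Mixing arguments do not help either, because a deteriorating chain never returns to a state it has left. This paper determines exactly which sensors allow robustness at a price that does not depend on the lifetime.

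We fix a finite family of signal laws and a bound $N\ge2$ on the number of states. Deterioration is a time-homogeneous, nondecreasing Markov chain. Its rates, the rewards and the discount factor are arbitrary, and several states may share a signal law, as they do in phase-type models. Nature observes the hidden state and the whole past. At each stage it may perturb the signal laws by $\varepsilon$ in total variation and the transition law by a relative amount $\varepsilon$. The *price of robustness* is the largest gap between the nominal optimal value and the value that a randomized policy can guarantee, in units of the Lipschitz constant of the nominal value function.

Our main result, Theorem 1, is a dichotomy. If all relative entropies between the signal laws are finite, the price tends to zero with $\varepsilon$. Otherwise it is at least one for every $\varepsilon>0$. Theorem 2 gives rates for small $\varepsilon$ when likelihood ratios are bounded. Theorem 3 shows that the policy has to be changed to obtain these guarantees. In two-state systems with long lifetimes, an arbitrarily small stationary sensor error can make the nominal optimal policy asymptotically no better than stopping at once. The same holds for the policy of Kim (2016) when its positional ambiguity parameter is held fixed.

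The proof starts from the observation that one more signal cannot be worth more than the cost of waiting for it. That cost is controlled by discounting, the running loss and the probability that the state changes. We show that a sensor error destroys only a small fraction of this amount. Since a failing system changes state at most $N-1$ times, the total damage does not grow with its lifetime. The main difficulty comes from states that share a signal law, because nature can then move the posterior in directions in which no nominal signal moves it.

In the literature on sensitivity of partially observable control, Kara and Yüksel (2020) prove continuity in the model for a fixed discount factor. Demirci et al. (2025) give explicit bounds for simultaneous errors in the transition and observation kernels. Their bounds depend on the discount factor or on contraction conditions. The bound of Krishnamurthy (2012) for sequential detection depends on an implicit discount factor, and Kraske et al. (2026) study the observation error that a given policy tolerates. Bounds that are uniform in the horizon are known for filters of mixing chains (Chigansky and van Handel 2007), and for relative perturbations of fully observed models (Solan 2003). To our knowledge, no such bound was known for multistate hidden deterioration with sensor error.

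For two states, Unnikrishnan et al. (2011) and Molloy and Ford (2017) obtain exactly or asymptotically minimax detection rules from least favorable distributions, in the tradition of Huber (1965). The mechanism behind Theorem 3, that misspecification changes the false alarm exponent, is familiar from that literature. Our positive results allow any fixed number of states and need neither a least favorable model nor an asymptotic regime for the costs.

Our ambiguity sets are rectangular in the sense of Iyengar (2005) and Nilim and El Ghaoui (2005). Partially observable games of this kind are studied by Horák et al. (2023) and Bovy et al. (2024). The term price of robustness is due to Bertsimas and Sim (2004), and uniformity in the length of the record is in the spirit of Hampel (1971).

## 2. The Nominal Model

A *sensor* is a set $\Phi$ of $d\ge2$ distinct probability densities on a $\sigma$-finite measure space $(E,\mathcal E,\lambda)$. A *failing system* over $\Phi$ consists of:

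- a Markov chain $(X_n)$ on $\{1,\dots,N\}$ whose transition matrix $P$ satisfies $p_{ij}=0$ for $j<i$;
- signal densities $f_1,\dots,f_N\in\Phi$, not necessarily distinct;
- running rewards $r\in\mathbb R^N$, stopping rewards $g\in\mathbb R^N$ and a discount factor $\alpha\in(0,1)$.

Given the chain, the signals $Y_1,Y_2,\dots$ are independent, and $Y_n$ has density $f_{X_n}$. In Kim (2016), $r_i$ is the profit rate and $-g_i$ is the maintenance cost in state $i$. We impose no sign or ordering conditions on them.

Throughout, $|x|$ is the $\ell_1$ norm, $x\cdot x'$ is the inner product and $\mathbf 1=(1,\dots,1)$. Other products, quotients, powers and exponentials of vectors are coordinatewise. A vector is *interior* if all its coordinates are positive. A function is *sublinear* if it is convex and positively homogeneous.

A *policy* is a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ of the signals. For $x\in\mathbb R^N_+$, the nominal value function is

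$$V(x)=\sup_\tau\, x\cdot v^\tau,\qquad v^\tau_i=\mathbb E\Big[\sum_{n<\tau}\alpha^n r_{X_n}+\alpha^\tau g_{X_\tau}\,\Big|\,X_0=i\Big]. \tag{1}$$

It is sublinear. For a vector of densities $f=(f_1,\dots,f_N)$, define

$$G_fU(x)=\int U\big(xf(y)\big)\,\lambda(dy). \tag{2}$$

The operator $G_f$ is monotone, fixes linear functions and does not increase Lipschitz constants. By Jensen's inequality, $G_fU\ge U$ when $U$ is sublinear. The standard dynamic programming equation reads

$$V(x)=\max\{g\cdot x,\ Q(x)\},\qquad Q(x)=r\cdot x+G_fV(\alpha xP). \tag{3}$$

The *nominal optimal policy* stops when the posterior $\pi$ first satisfies $V(\pi)=g\cdot\pi$.

**Definition 1.** A *stake* of the system is a number $M>0$ such that

$$|V(x)-V(x')|\le M|x-x'|,\qquad x,x'\in\mathbb R^N_+. \tag{4}$$

Any positive $M\ge\bar M:=\max\{\|g\|_\infty,\|r\|_\infty/(1-\alpha)\}$ is a stake. Much smaller stakes may exist. In Section 4.4, $M=1$ is a stake while $\bar M\to\infty$.

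## 3. The Robust Model

**Ambiguity Sets.** Fix $\varepsilon\in(0,1/2]$. An upper triangular stochastic matrix $\tilde P$ and a vector of densities $\tilde f$ are *admissible* if, for every $i$,

$$\sum_j|\tilde p_{ij}-p_{ij}|\le\varepsilon(1-p_{ii}),\qquad \frac12\int|\tilde f_i-f_i|\,d\lambda\le\varepsilon. \tag{5}$$

The transition error is relative because an absolute error would let nature cut the expected lifetime to order $1/\varepsilon$. The signal error is absolute, so nature may replace a fraction $\varepsilon$ of all readings. By Pinsker's inequality, (5) allows every $\tilde f_i$ with $\mathcal R(\tilde f_i\mid f_i)\le2\varepsilon^2$, where $\mathcal R(\psi\mid\varphi)=\int\psi\log(\psi/\varphi)\,d\lambda$ is relative entropy.

**The Game.** The initial state has law $\pi$. Whenever the decision maker continues at stage $n$, nature selects an admissible pair $(\tilde P,\tilde f)$ as a measurable function of all states and signals so far. Then $X_{n+1}$ is drawn from row $X_n$ of $\tilde P$, and $Y_{n+1}$ is drawn from $\tilde f_{X_{n+1}}$. The decision maker sees only the signals. The robust value is

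$$W_\varepsilon(\pi)=\sup_\tau\ \inf_{\text{nature}}\ \mathbb E\Big[\sum_{n<\tau}\alpha^n r_{X_n}+\alpha^\tau g_{X_\tau}\Big]. \tag{6}$$

Since the nominal model is admissible, $W_\varepsilon\le V$.

**Definition 2.** The *price of robustness* of the sensor $\Phi$ is

$$\Pi_N(\varepsilon)=\sup\frac{V(\pi)-W_\varepsilon(\pi)}{M}. \tag{7}$$

The supremum is over all failing systems over $\Phi$ with at most $N$ states, all their stakes $M$ and all initial laws $\pi$.

**A Verification Lemma.** The decision maker cannot compute the true posterior, because nature's choices are hidden. A lower bound can nevertheless be checked as if those choices were known.

**Lemma 1.** *Let $U$ be sublinear and Lipschitz on $\mathbb R^N_+$. Suppose that*

$$U(x)\le\max\{g\cdot x,\ r\cdot x+G_{\tilde f}U(\alpha x\tilde P)\} \tag{8}$$

*for all $x\in\mathbb R^N_+$ and all admissible $(\tilde P,\tilde f)$. Then $W_\varepsilon(\pi)\ge U(\pi)$ for every $\pi$.*

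Appendix A proves this by constructing randomized controllers with finite memory. It uses the vector payoff argument that goes back to Blackwell (1956); see Horák et al. (2023) for finite games.

## 4. The Price of Robustness

The following condition decides whether robustness is possible uniformly in the lifetime.

**Assumption 1 (Finite Information per Signal).** $\mathcal R(\psi\mid\varphi)<\infty$ for all $\varphi,\psi\in\Phi$.

It holds for any finite family of nondegenerate Gaussian laws, including those in the mining application of Kim (2016). It fails if a set of readings has positive probability under one law and zero probability under another.

**Theorem 1.** *Fix a sensor $\Phi$ and $N\ge2$.*

*(i) If Assumption 1 holds, then $\Pi_N(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(ii) If Assumption 1 fails, then $\Pi_N(\varepsilon)\ge1$ for every $\varepsilon\in(0,1/2]$.*

Under Assumption 1, define $\gamma\in(0,\infty)$ and, for $\beta\ge1$, the integer $k(\beta)$ by

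$$e^{-\gamma}=\max_{\varphi\ne\psi}\int\sqrt{\varphi\psi}\,d\lambda,\qquad k(\beta)=\big\lceil\gamma^{-1}\log(4d\beta)\big\rceil .$$

**Theorem 2.** *Suppose that $\psi\le B\varphi$ almost everywhere for all $\varphi,\psi\in\Phi$.*

*(i) There are $C,\varepsilon_0>0$, depending only on $\Phi$ and $N$, such that $\Pi_N(\varepsilon)\le C\varepsilon^{1/8}\log(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$.*

*(ii) Consider a system with stake $M$ in which $f_1,\dots,f_N$ are distinct. If $\eta:=73NB\,k(3B)\,\varepsilon\le1/2$, then $V(\pi)-W_\varepsilon(\pi)\le20N\eta M$ for every $\pi$.*

Section 4.1 proves Theorem 2(ii). Section 4.2 proves Theorems 1(i) and 2(i), and Section 4.4 proves Theorem 1(ii).

### 4.1. The Value of One Signal

In Sections 4.1 and 4.2, Assumption 1 is in force and the rewards are scaled so that $M=1$. We discard the case $V(x)\equiv g\cdot x$, in which stopping at once gives $W_\varepsilon=V$. Put

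$$\ell_i=1-\alpha p_{ii},\qquad m_i=2\ell_i+\max\{-r_i,0\}. \tag{9}$$

The next lemma shows that $m\cdot x$ bounds both the cost of waiting one stage and the value of one extra signal.

**Lemma 2.** *For all $x\in\mathbb R^N_+$ and all $i$:*

*(a) $G_fV(x)\le V(x)+m\cdot x$;*

*(b) $V(x)\le Q(x)+m\cdot x$;*

*(c) $r_i\le2\ell_i$, and hence $|r_i|\le m_i$ and $r_i+m_i\le4\ell_i$;*

*(d) $m\cdot(\alpha xP)\le3\,m\cdot x$.*

**Proof.** We have $|x-\alpha xP|\le2\ell\cdot x$. Since $G_fV$ is 1-Lipschitz,

$$V(x)\le G_fV(x)\le G_fV(\alpha xP)+2\ell\cdot x=Q(x)+(2\ell-r)\cdot x .$$

Together with $Q\le V$ and $2\ell-r\le m$, this proves (a), (b) and (c).

There is an interior point at which $V=Q$. Any subgradient of $Q$ there is a subgradient of $V$, so its coordinates lie in $[-1,1]$. As $Q(x)-r\cdot x$ is convex and 1-Lipschitz, it follows that $|r_j|\le2$ and $m_j\le4$ for all $j$. Therefore $\alpha(Pm)_i\le m_i+4\ell_i\le3m_i$, which is (d). ∎

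Call a function $F$ on $\mathbb R^N_+$ *regular* if it is sublinear, 2-Lipschitz and satisfies

$$G_fF(x)\le F(x)+2\,m\cdot x\quad\text{for all }x. \tag{10}$$

By Lemma 2(a), $V$ is regular. For regular $F$, an interior $x$ and a subgradient $w$ of $F$ at $x$, define

$$D_x(t)=F(xt)-w\cdot(xt),\qquad t\in\mathbb R^N_+. \tag{11}$$

This is the gain from reacting to a signal with likelihood vector $t$. It is sublinear and nonnegative, and $D_x(\mathbf 1)=0$. Since $f$ and $\tilde f$ both integrate to $\mathbf 1$,

$$G_fF(x)-G_{\tilde f}F(x)=\int\big[D_x(f(y))-D_x(\tilde f(y))\big]\,\lambda(dy). \tag{12}$$

A *class* is a maximal set of states with the same nominal signal law. A vector is *class-constant* if it is constant on every class. In particular, $f(y)$ is class-constant.

**Lemma 3.** *Let $F$ be regular and $x$ interior. If $t$ is interior and class-constant, with $t_{\max}\le\beta t_{\min}$, then*

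$$D_x(t)\le4\,t_{\max}\,k(\beta)\ m\cdot x. \tag{13}$$

The proof uses the idea that repeated sampling can reproduce an experiment with bounded likelihood ratios; compare Mu et al. (2021).

**Proof.** Let $k=k(\beta)$. Let $\Gamma_{\varphi\psi}$ be the probability that a maximum likelihood classifier on $\Phi$ selects $\psi$ from $k$ independent samples of $\varphi$. Off the diagonal, $\Gamma_{\varphi\psi}\le e^{-\gamma k}$. In the maximum row sum norm, therefore,

$$\|I-\Gamma\|\le2de^{-\gamma k}\le\frac1{2\beta},\qquad \|\Gamma^{-1}-I\|\le\frac1\beta .$$

View $t$ as a vector indexed by $\Phi$, assigning $t_{\min}$ to unused laws. Then $z=\Gamma^{-1}t$ has coordinates in $[0,2t_{\max}]$. We have $t=\sum_\psi z_\psi t^{\psi}$, where the vector $t^{\psi}$ has $i$th coordinate $\Gamma_{f_i\psi}$, and $\sum_\psi t^{\psi}=\mathbf 1$.

Apply Jensen's inequality on each decision region of the classifier, and iterate (10). This gives

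$$\sum_\psi D_x(t^{\psi})\le G_f^kF(x)-F(x)\le2k\,m\cdot x .$$

Sublinearity and nonnegativity of $D_x$ now give (13). ∎

We next show that errors proportional to $m\cdot x$ do not accumulate with time. This is the only step that uses monotone deterioration.

**Proposition 1.** *Let $F$ be regular and $\eta_1,\eta_2\ge0$. Suppose that, for all interior $x$ and admissible $\tilde f$,*

$$F(x)\le\max\{g\cdot x+\eta_1|x|,\ \ r\cdot x+G_fF(\alpha xP)+\eta_1\,m\cdot x\}, \tag{14}$$

$$G_fF(x)-G_{\tilde f}F(x)\le\eta_2\,m\cdot x. \tag{15}$$

*If $\eta_1+3\eta_2+\varepsilon\le\eta\le1/2$, then $W_\varepsilon(\pi)\ge F(\pi)-20N\eta$ for every $\pi$.*

**Proof.** By continuity, (14) and (15) hold on all of $\mathbb R^N_+$. We verify (8) for

$$U(x)=\frac{F(x)}{1-\eta}-h\cdot x,\qquad h_i=16\eta(N+1-i).$$

Note that $|F(x)/(1-\eta)-F(x)|\le4\eta|x|$. If the first term attains the maximum in (14), then $U(x)\le g\cdot x+5\eta|x|-h\cdot x\le g\cdot x$.

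Suppose that the second term attains it, and let $(\tilde P,\tilde f)$ be admissible. By (5), $|\alpha x\tilde P-\alpha xP|\le\varepsilon\,\ell\cdot x$. Combining this with (15) and Lemma 2(d), we get

$$F(x)\le(r+\eta m)\cdot x+G_{\tilde f}F(\alpha x\tilde P).$$

By Lemma 2(c),

$$\frac{r_i+\eta m_i}{1-\eta}=r_i+\frac{\eta(r_i+m_i)}{1-\eta}\le r_i+8\eta\ell_i .$$

Since $\tilde P$ is upper triangular and $1-\tilde p_{ii}\ge(1-p_{ii})/2$,

$$h_i-\alpha(\tilde Ph)_i\ge16\eta\big[(1-\alpha)+\alpha(1-\tilde p_{ii})\big]\ge8\eta\ell_i .$$

The last three displays give $U(x)\le r\cdot x+G_{\tilde f}U(\alpha x\tilde P)$. By Lemma 1, $W_\varepsilon(\pi)\ge U(\pi)\ge F(\pi)-4\eta-16N\eta$. ∎

**Proof of Theorem 2(ii).** Take $F=V$, so that (14) holds with $\eta_1=0$. All classes are singletons, so every vector is class-constant. Where $f(y)=0$, the integrand in (12) is nonpositive. Elsewhere put

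$$u=\min\{1,\ 2\max_j|\tilde f_j/f_j-1|\},\qquad t=f-(1-u)\tilde f .$$

Then $uf_j/2\le t_j\le3uf_j/2$ for all $j$. Sublinearity and Lemma 3 give

$$D_x(f)-D_x(\tilde f)\le D_x(t)\le6\,u\,f_{\max}\,k(3B)\ m\cdot x .$$

Also $\int uf_{\max}\,d\lambda\le2B\sum_j\int|\tilde f_j-f_j|\,d\lambda\le4NB\varepsilon$. Thus (15) holds with $\eta_2=24NB\,k(3B)\,\varepsilon$, and Proposition 1 applies. ∎

### 4.2. States That Share a Signal Law

When a class contains several states, $\tilde f(y)$ need not be class-constant, and Lemma 3 no longer controls the perturbation. We replace $V$ by a smooth approximation. Mollifying a value function is a standard device (see, e.g., Krylov 2000). Here the smoothing is multiplicative, which makes its error in the dynamic programming equation proportional to $m\cdot x$.

Let $Z_1,\dots,Z_N$ be independent, each with density proportional to $1/\cosh z$. For $s\in(0,1/2]$, define

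$$F(x)=\mathbb E\,V(xe^{sZ}),\qquad \kappa=\mathbb E\max_i|e^{sZ_i}-1| . \tag{16}$$

Since $|e^{sz}-1|\le s|z|e^{|z|/2}$, we have $\kappa=O(Ns)$. From now on $s$ is small enough that $\kappa\le1$, and $F$ and $D_x$ refer to (16).

**Lemma 4.** *The function $F$ is regular, satisfies $|F(x)-V(x)|\le\kappa|x|$, and satisfies (14) with $\eta_1=4\sqrt\kappa$.*

Appendix B contains the proof. The next lemma is the central estimate. It says that a small perturbation in any direction cannot remove much of the gain from a class-constant signal.

**Lemma 5.** *For each $B\ge1$ there is a constant $C$, depending only on $\Phi$, $N$ and $B$, with the following property. Let $x$ be interior, and let $t$ be interior and class-constant with $t_{\max}\le Bt_{\min}$. If $0<\delta\le1/16$ and $a\in\mathbb R^N$ satisfies $|a|\le\delta s$, then*

$$D_x\big(t(\mathbf 1+a)\big)\ge D_x(t)-C\,t_{\max}\,\frac{\delta\log(1/\delta)}{s^2}\ m\cdot x. \tag{17}$$

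**Proof.** Below, $C$ denotes constants that depend only on $\Phi$, $N$ and $B$. In Steps 1 and 2, $a,b,c$ are arbitrary vectors.

*Step 1: The Hessian form.* Let $q$ be the density of $sZ$. Each partial derivative of $q$, of any order, is bounded by a multiple of $q$. Hence $F$ is smooth at interior points. Define

$$\langle a,c\rangle_x=(xa)^{\mathsf T}\nabla^2F(x)\,(xc),\qquad \|a\|_x^2=\langle a,a\rangle_x .$$

This form is positive semidefinite. By homogeneity, $\langle a,\mathbf 1\rangle_x=0$, and multiplying $x$ by a positive scalar multiplies the form by that scalar.

We have $q(z-b)\ge e^{-|b|/s}q(z)$. So $x\mapsto F(xe^b)-e^{-|b|/s}F(x)$ is a nonnegative mixture of convex functions, and is convex. Taking its Hessian, and using also $-b$, we obtain

$$e^{-|b|/s}\|a\|_x^2\le\|a\|_{xe^b}^2\le e^{|b|/s}\|a\|_x^2 . \tag{18}$$

Let $\partial_b$ denote the derivative along $u\mapsto xe^{ub}$ at $u=0$. We omit the base point when it is $x$. Differentiating (18) and polarizing gives

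$$|\partial_b\langle a,c\rangle|\le\frac{|b|}{s}\,\|a\|\,\|c\|. \tag{19}$$

Direct differentiation gives $\partial_b\langle a,c\rangle=\langle ab,c\rangle+\langle a,bc\rangle+\nabla^3F(x)[xa,xb,xc]$. The last two terms are symmetric in $b$ and $c$, so

$$\partial_b\langle a,c\rangle-\partial_c\langle a,b\rangle=\langle ab,c\rangle-\langle ac,b\rangle. \tag{20}$$

*Step 2: Comparison with $D_x$.* We first claim that

$$\|a^j\|\le\frac{2j}{s}\,|a|^{j-1}\|a\|,\qquad j\ge1. \tag{21}$$

By scaling, assume $|a|=1$. Put $n_j=\|a^j\|$ and $K=\sup_jn_j/j$, which is finite. For $p,p'\ge1$, (19) and (20) with $b=a^p$ and $c=a^{p'}$ give

$$\langle a^{p+1},a^{p'}\rangle-\langle a^{p},a^{p'+1}\rangle\le n_1(n_p+n_{p'})/s .$$

Sum over $p=1,\dots,j-1$ with $p'=2j-1-p$. The left side telescopes to $n_j^2-\langle a,a^{2j-1}\rangle$. Hence

$$n_j^2\le\frac{n_1}{s}\sum_{p=1}^{2j-1}n_p\le\frac{2j^2Kn_1}{s}.$$

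Thus $K^2\le2Kn_1/s$, which proves (21).

Now let $|a|\le s/16$. By Taylor's formula,

$$D_x(\mathbf 1+a)=\int_0^1(1-u)\,\Big\|\frac{a}{\mathbf 1+ua}\Big\|^2_{x(\mathbf 1+ua)}du .$$

By (21), $\|a/(\mathbf 1+ua)-a\|\le\sum_{j\ge2}\|a^j\|\le\|a\|/2$. Also $|\log(\mathbf 1+ua)|\le s/8$. So (18) yields

$$D_x(\mathbf 1+a)\ge\|a\|_x^2/16,\qquad |a|\le s/16 . \tag{22}$$

Write $\mu_x=\sqrt{m\cdot x}/s$. For class-constant $b\ne0$, apply (22) to $a=sb/(16|b|)$ and bound the left side by Lemma 3. The result is

$$\|b\|_x\le C|b|\,\mu_x\qquad\text{for class-constant }b. \tag{23}$$

*Step 3: A perturbation within one class.* Let $a$ vanish outside a class $A$, with $|a|\le\delta s$. Let $b$ be class-constant and vanish on $A$. Then $ab=0$, and (20) with $c=a$ gives $\partial_b\|a\|^2=\partial_a\langle a,b\rangle-\langle a^2,b\rangle$. By (19) and (21), this is at most $5\delta\|a\|\|b\|$ in absolute value. Integrating, for $R\ge0$,

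$$\big|\,\|a\|_{xe^{Rb}}-\|a\|_x\big|\le\frac52\,\delta\int_0^R\|b\|_{xe^{ub}}\,du. \tag{24}$$

Next let $b$ be the indicator of a class other than $A$, and put $H(u)=\langle a,b\rangle_{xe^{ub}}$. By (23), $\|b\|_{xe^{ub}}\le Ce^{u/2}\mu_x$ for $u\ge0$. Apply (20) to the triple $(b,b,a)$. Since $b^2=b$ and $ab=0$, it gives $H'-H=\partial_a\|b\|^2$, evaluated at $xe^{ub}$. By (19),

$$|H'(u)-H(u)|\le C\delta e^u\mu_x^2 .$$

Integrate the derivative of $e^{-u}H(u)$, then bound $H(R)$ by the Cauchy–Schwarz inequality and (24):

$$|H(0)|\le e^{-R}|H(R)|+C\delta R\mu_x^2\le Ce^{-R/2}\mu_x\|a\|_x+C\delta(1+R)\mu_x^2 .$$

With $R=\log(1/\delta)$, this becomes

$$|\langle a,b\rangle_x|\le C\sqrt\delta\,\mu_x\|a\|_x+C\delta\log(1/\delta)\,\mu_x^2 . \tag{25}$$

Because $\langle a,\mathbf 1\rangle_x=0$, (25) extends by linearity to every class-constant $b$ with $|b|\le N\log B$.

*Step 4: Separating the classes.* Let $a$ be any vector with $|a|\le\delta s$. For a class $A$, put $a_A=a\mathbf 1_A$, $a'=a-a_A$ and $S=\|a_A\|+\|a'\|$. Applying (20) to $(\mathbf 1_A,a_A,a')$ gives

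$$\langle a_A,a'\rangle=\partial_{a_A}\langle\mathbf 1_A,a'\rangle-\partial_{a'}\langle\mathbf 1_A,a_A\rangle .$$

By (19) and (23), this is at most $C\delta\mu_xS$ in absolute value. So $\|a\|^2\ge S^2/2-C\delta\mu_xS$, and

$$\|a_A\|_x\le C(\|a\|_x+\delta\mu_x). \tag{26}$$

*Step 5: Conclusion.* By homogeneity, assume $t_{\max}=1$. Then $\mu_{xt^u}\le\mu_x$ for $u\in[0,1]$. Let $t_A$ be the value of $t$ on the class $A$. We have $xt^u=t_A^u\,xe^{ub}$, where $b=\log(t/t_A)$ vanishes on $A$. Using (23), (24) and then (26) at $xt$, we get

$$\|a_A\|_{xt^u}\le C(\|a_A\|_{xt}+\delta\mu_x)\le C(\|a\|_{xt}+\delta\mu_x),\qquad 0\le u\le1 .$$

From (11),

$$\begin{aligned}D_x(t(\mathbf 1+a))-D_x(t)&=D_{xt}(\mathbf 1+a)+(xta)\cdot\big(\nabla F(xt)-\nabla F(x)\big)\\&=D_{xt}(\mathbf 1+a)+\sum_A\int_0^1t_A^{1-u}\,\langle a_A,\log t\rangle_{xt^u}\,du .\end{aligned}$$

By (22) and (25), the right side is at least

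$$\tfrac1{16}\|a\|_{xt}^2-C\sqrt\delta\,\mu_x\|a\|_{xt}-C\delta\log(1/\delta)\,\mu_x^2 .$$

Minimizing this quadratic over the value of $\|a\|_{xt}$ gives (17). ∎

**Proof of Theorems 1(i) and 2(i).** It suffices to treat each number of states separately. Let $\varphi^*$ and $\varphi_*$ be the pointwise maximum and minimum of the densities in $\Phi$. By Assumption 1, $\varphi_*>0$ almost everywhere on $\{\varphi^*>0\}$, and

$$\int\varphi^*\log(\varphi^*/\varphi_*)\,d\lambda\le\sum_{\varphi,\psi}\big(\mathcal R(\psi\mid\varphi)+1\big)<\infty .$$

Consequently,

$$J(B):=\int_{\{\varphi^*>B\varphi_*\}}\varphi^*\,k(\varphi^*/\varphi_*)\,d\lambda\ \longrightarrow\ 0\qquad(B\to\infty).$$

Fix $B\ge1$, $\delta\in(0,1/16]$ and an admissible $\tilde f$. The integrand in (12) is nonpositive where $\varphi^*=0$. Elsewhere put $a=\tilde f/f-\mathbf 1$ and split the integral into three parts.

- On $\{\varphi^*>B\varphi_*\}$, drop $D_x(\tilde f)\ge0$ and use Lemma 3. The contribution is at most $4J(B)\,m\cdot x$.
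- On $\{\varphi^*\le B\varphi_*,\ |a|>\delta s\}$, do the same. On this set $\varphi^*\le B|\tilde f-f|/(\delta s)$, so the integral of $\varphi^*$ is at most $2NB\varepsilon/(\delta s)$.
- On the remaining set, use Lemma 5 with $t=f(y)$, together with $\int\varphi^*d\lambda\le d$.

Thus (15) holds with

$$\eta_2=4J(B)+C\Big(\frac{\varepsilon}{\delta s}+\frac{\delta\log(1/\delta)}{s^2}\Big),$$

where $C$ depends only on $\Phi$, $N$ and $B$. By Lemma 4 and Proposition 1,

$$V(\pi)-W_\varepsilon(\pi)\le\kappa+20N\big(4\sqrt\kappa+3\eta_2+\varepsilon\big), \tag{27}$$

provided the quantity in parentheses is at most $1/2$.

The right side of (27) does not depend on $P$, $r$, $g$, $\alpha$ or $\pi$. Choose $s$ small, then $B$ large, then $\delta$ small, and finally $\varepsilon$ small. This proves Theorem 1(i).

Under the hypothesis of Theorem 2, $J(B)=0$. Taking $s=\varepsilon^{1/4}$ and $\delta=\varepsilon^{5/8}$ in (27) proves Theorem 2(i). ∎

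### 4.3. Calibration Error and the Role of the Assumptions

So far the benchmark has been the nominal value. If the nominal model is an estimate of a fixed true model, one also wants a comparison with the true optimum. In the following setting, the calibration accuracy needed for this does not depend on the lifetime.

**Corollary 1.** *Suppose that $E$ is finite, all densities in $\Phi$ are positive, $N\ge2$, and $f_1,\dots,f_N$ are distinct. There are $C,\varepsilon_0>0$, depending only on $\Phi$ and $N$, such that for $\varepsilon\le\varepsilon_0$ and each $\pi$, a single policy is within $C\varepsilon\bar M$ of optimal in every stationary admissible model $(\tilde P,\tilde f)$.*

**Proof.** We may assume $\bar M>0$. By Theorem 2(ii), some policy guarantees $V(\pi)-C\varepsilon\bar M$. Let $\tilde V$ be the optimal value of $(\tilde P,\tilde f)$. For small $\varepsilon$, the laws $\tilde f_i$ are distinct, and their constants $B$ and $1/\gamma$ are bounded in terms of $\Phi$. The nominal model is admissible around $(\tilde P,\tilde f)$ with radius $2\varepsilon$. Theorem 2(ii), centered at $(\tilde P,\tilde f)$, therefore gives $V(\pi)\ge\tilde V(\pi)-C\varepsilon\bar M$. ∎

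Neither monotone deterioration nor the bound on the number of states can be dropped from Theorem 1(i).

**Example 1.** Fix distinct $\varphi,\psi\in\Phi$ and $\varepsilon\in(0,1/2]$. A hidden regime, $+$ or $-$, is chosen once by a fair coin. At each stage, an independent hidden coin selects the signal law $\varphi$ or $\psi$. It selects $\psi$ with probability $(1+\varepsilon)/2$ in regime $+$ and $1/2$ in regime $-$. Let $r=0$, and let the stopping reward be $\pm1$ according to the regime. This four-state model has stake 1 and is not monotone.

The regime can be learned from the signals, so $V\to1/2$ as $\alpha\to1$. But nature can replace $\varphi$ by $(1-\varepsilon)\varphi+\varepsilon\psi$ in regime $-$. The signals are then independent of the regime, so $W_\varepsilon\le0$.

Now add a clock to the state, and send the system after $T$ stages to an absorbing state with zero rewards. The chain becomes monotone, with $4T+1$ states. Taking $T$ large and $\alpha$ close to 1 shows that $\sup_N\Pi_N(\varepsilon)\ge1/2$.

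### 4.4. Application to Bayesian Change Point Detection

The remaining results use a discounted form of the detection problem of Shiryaev (1963). Fix distinct $\varphi,\psi\in\Phi$ and $\zeta\in(0,1/2)$. Let $I=\mathcal R(\psi\mid\varphi)\in(0,\infty]$, and for small $\rho>0$ let $L=\log(1/\rho)$.

Let $T_\rho$ be the expected number of independent samples from $\psi$ needed for the sum of the terms $\log(\psi/\varphi)$ to exceed $2L$. For a random walk with finite positive mean $I$, the expected first passage time above $z$ is asymptotic to $z/I$ (Gut 2009, Chapter 3). Hence $T_\rho/L\to2/I$ as $\rho\to0$. Truncating the increments from above shows that the limit is 0 when $I=\infty$.

Consider the two-state system with initial law $e_1=(1,0)$ and

$$f=(\varphi,\psi),\quad p_{12}=\rho,\quad \alpha=1-\rho^2,\quad g=(-1,0),\quad r=(0,-c),\quad c=\zeta/T_\rho . \tag{28}$$

A false alarm costs 1, and each stage of delay costs $c$. Let $\xi$ be the failure time. By Bayes' rule, the nominal posterior odds of failure satisfy $O_n=(O_{n-1}+\rho)(1-\rho)^{-1}\psi(Y_n)/\varphi(Y_n)$. In particular,

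$$O_n\ge\rho\prod_{i=j+1}^n\frac{\psi(Y_i)}{\varphi(Y_i)},\qquad 0\le j<n. \tag{29}$$

**Lemma 6.** *For small $\rho$, the system (28) has stake 1 and $V(e_1)\ge-2\zeta$. Its nominal optimal policy stops whenever $O_n>1/c$.*

Appendix C contains the proof. In what follows, nature keeps the nominal transitions and uses the stationary admissible densities

$$\tilde f_1=(1-\varepsilon)\varphi+\varepsilon\psi,\qquad \tilde f_2=\psi. \tag{30}$$

We write $\mathbb P$ for the resulting law, and $\mathbb P_\infty$ for the law under which all signals are independent samples of $\tilde f_1$.

**Proof of Theorem 1(ii).** Choose $\varphi,\psi$ with $I=\infty$, and let $n=\lfloor L/(2\log(1/\varepsilon))\rfloor$. Since $\psi\le\tilde f_1/\varepsilon$, every policy satisfies

$$\mathbb P(\xi\le\tau<\xi+n)\le\rho\,\varepsilon^{-n}\sum_{j\ge1}\mathbb P_\infty(j\le\tau<j+n)\le n\sqrt\rho .$$

Outside this event, the payoff is at most $-\alpha^{\xi+n}\min\{1,cn\}$. On the event it is at most 0.

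As $\rho\to0$, we have $n\sqrt\rho\to0$ and $\mathbb E\alpha^{\xi+n}\to1$. Moreover $cn\to\infty$, because $T_\rho/L\to0$. Hence $\limsup W_\varepsilon(e_1)\le-1$. Lemma 6 gives $\Pi_N(\varepsilon)\ge1-2\zeta$, and $\zeta$ is arbitrary. ∎

**Theorem 3.** *Let Assumption 1 hold, and fix $\varepsilon\in(0,1/2]$ and $K\ge1$. For each $\rho$, take any policy for the system (28) that stops no later than the first time $O_n>K/c$. Then its expected payoff under (30) is at most $-1+o(1)$ as $\rho\to0$. In contrast, $W_\varepsilon(e_1)\ge-2\zeta-\Pi_2(\varepsilon)$ for all small $\rho$.*

**Proof.** The last assertion follows from Lemma 6 and (7).

Let $n=\lceil(1+\varepsilon/2)L/I\rceil$. We have $\log(K/(\rho c))=L+O(\log L)$. By convexity of relative entropy, $\mathcal R(\psi\mid\tilde f_1)\le(1-\varepsilon)I$. By the law of large numbers, for small $\rho$, a block of $n$ samples from $\psi$ satisfies both

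$$\prod\frac{\psi}{\varphi}>\frac{K}{\rho c}\qquad\text{and}\qquad\prod\frac{\psi}{\tilde f_1}\le e^{(1-\varepsilon/2)In}$$

with probability at least $1/2$. By a change of measure, a block of samples from $\tilde f_1$ satisfies the first inequality with probability at least $p=\frac12e^{-I}\rho^{1-\varepsilon^2/4}$.

By (29), such a block forces the policy to stop. So $\mathbb E_\infty\tau\le n/p$, and

$$\mathbb P(\xi\le\tau)\le\rho\sum_{j\ge1}\mathbb P_\infty(\tau\ge j)\le\rho n/p\to0 .$$

The expected payoff is at most $-\mathbb E[\alpha^\xi;\tau<\xi]$, which tends to $-1$. ∎

By Lemma 6, Theorem 3 applies to the nominal optimal policy. Its payoff is asymptotically no better than that of stopping at once, although a payoff close to zero can be guaranteed when $\zeta$ and $\varepsilon$ are small.

**Remark 1.** Theorem 3 also applies to the policy defined by Equations (27)–(28) of Kim (2016), for a fixed positional parameter $\theta_P$ and any transitional parameter. All rewards in our system are nonpositive. At the nominal posterior $\pi$, his continuation value is therefore at most $-\theta_P\log(\pi_1+\pi_2e^{c/\theta_P})$, while his stopping value is $-\theta_P\log(\pi_1e^{1/\theta_P}+\pi_2)$. So the policy stops when $O_n>K/c$, with $K=\theta_P(e^{1/\theta_P}-1)$, or $K=1$ if $\theta_P=\infty$. That policy was designed for a different ambiguity model, and it does not prevent the false alarms that (30) produces over a long life.

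## 5. Conclusions

For monotonically deteriorating systems with a bounded number of states and a fixed finite family of signal laws, we characterized when adaptive model error can be tolerated uniformly in the lifetime. The condition is that all relative entropies between the signal laws be finite. When it holds, a randomized policy guarantees the nominal value up to a fraction of the stake that vanishes with the error. The nominal Bayesian policy can lose almost the whole value of monitoring under the same error.

We do not claim that the exponent $1/8$ or the dependence on $N$ is optimal. We have also not bounded the memory of the controllers in Lemma 1, which may depend on the discount factor. It remains open whether the linear rate extends to states that share a signal law.

## Appendix A. Proof of Lemma 1

Fix $\zeta>0$. Taking subgradients of $U$ on a fine finite net of interior points of the simplex, we obtain a finite set $\mathcal K\subset\mathbb R^N$ with

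$$U(x)-\zeta|x|\le\max_{w\in\mathcal K}w\cdot x\le U(x),\qquad x\in\mathbb R^N_+ .$$

A *one-stage rule* $\sigma$ consists of a number $\sigma_0\ge0$ and measurable functions $\sigma_w\ge0$ on $E$, for $w\in\mathcal K$, with $\sigma_0+\sum_w\sigma_w=1$. These rules form a convex, weak\* compact subset of $\mathbb R\times L^\infty(\lambda)^{\mathcal K}$.

Let $\mathcal N$ be the set of pairs $(x,z)$, where $x$ is a probability vector and $z(y)=(\alpha x\tilde P)\tilde f(y)$ for some admissible $(\tilde P,\tilde f)$. This set is convex. Indeed, to mix two pairs, mix their $i$th rows with weights proportional to their contributions to $x_i$. Then mix their $j$th densities with weights proportional to their contributions to $(x\tilde P)_j$.

For $v\in\mathcal K$, define

$$\Psi_v(\sigma;x,z)=\sigma_0\,g\cdot x+(1-\sigma_0)\,r\cdot x+\sum_w\int\sigma_w\,(w\cdot z)\,d\lambda-v\cdot x .$$

For fixed $(x,z)$, one may either stop, or continue and choose the best $w$ for each $y$. Hence (8) gives $\max_\sigma\Psi_v\ge-\zeta$.

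The function $\Psi_v$ is affine and weak\* continuous in $\sigma$, and affine and norm continuous in $(x,z)$. For such a function on a product of convex sets, one of which is compact, the maximum and infimum may be interchanged (Sion 1958). So there is a rule $\sigma^v$ with $\Psi_v(\sigma^v;\cdot)\ge-\zeta$ on $\mathcal N$. Taking $x$ to be the $i$th unit vector, we have for all $i$ and all admissible pairs

$$v_i-\zeta\le\sigma^v_0g_i+(1-\sigma^v_0)r_i+\alpha\sum_j\tilde p_{ij}\sum_w w_j\int\sigma^v_w\tilde f_j\,d\lambda. \tag{A1}$$

Define a controller with memory $v^{(n)}\in\mathcal K$, started at a maximizer of $v\cdot\pi$. With memory $v$, it stops with probability $\sigma_0^v$. Otherwise it observes the next signal $y$ and moves to $w$ with probability $\sigma^v_w(y)/(1-\sigma^v_0)$.

Let $A_n$ be the discounted payoff collected before stage $n$, plus $\alpha^nv^{(n)}_{X_n}1_{\{\tau\ge n\}}$. By (A1), $\mathbb EA_{n+1}\ge\mathbb EA_n-\alpha^n\zeta$ for every strategy of nature. Letting $n\to\infty$, the controller guarantees $U(\pi)-\zeta-\zeta/(1-\alpha)$. Now let $\zeta\to0$. ∎

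## Appendix B. Proof of Lemma 4

Put $x'=xe^{sZ}$ and $\Delta=\max_i|e^{sZ_i}-1|$, so that $\mathbb E\Delta=\kappa\le1$. The function $F$ is sublinear and $(1+\kappa)$-Lipschitz, and $|F(x)-V(x)|\le\kappa|x|$. By Fubini's theorem and Lemma 2(a),

$$G_fF(x)-F(x)=\mathbb E[G_fV(x')-V(x')]\le(1+\kappa)\,m\cdot x .$$

So $F$ is regular.

The diagonal entries of $P$ cancel in $\alpha x'P-(\alpha xP)e^{sZ}$. Therefore

$$|\alpha x'P-(\alpha xP)e^{sZ}|\le\alpha\sum_ix_i\sum_{j\ne i}p_{ij}\,|e^{sZ_i}-e^{sZ_j}|\le\Delta\,m\cdot x .$$

By Lemma 2(c), also $|r\cdot x'-r\cdot x|\le\Delta\,m\cdot x$. It follows that

$$\mathbb E\,Q(x')\le r\cdot x+G_fF(\alpha xP)+2\kappa\,m\cdot x. \tag{B1}$$

Let $x$ be interior. If $V(x)-g\cdot x\le2\sqrt\kappa\,|x|$, then $F(x)\le g\cdot x+3\sqrt\kappa\,|x|$, and (14) holds.

Suppose instead that $V(x)-g\cdot x>2\sqrt\kappa\,|x|$. If $V(x')=g\cdot x'$, then $g$ is a subgradient of $V$ at an interior point, so $\|g\|_\infty\le1$. This implies $V(x)-g\cdot x\le2\Delta|x|$, and thus $\Delta>\sqrt\kappa$. Hence $V(x')=Q(x')$ whenever $\Delta\le\sqrt\kappa$. By Lemma 2(b) and Markov's inequality,

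$$F(x)\le\mathbb E\,Q(x')+\mathbb E\big[1+\Delta;\ \Delta>\sqrt\kappa\big]\,m\cdot x\le\mathbb E\,Q(x')+(\sqrt\kappa+\kappa)\,m\cdot x .$$

Together with (B1), this proves (14) with $\eta_1=4\sqrt\kappa$. ∎

## Appendix C. Proof of Lemma 6

Since $1\le T_\rho=O(L)$, we have $\rho\le c\le\zeta$ for small $\rho$. All rewards are nonpositive, so $Q(x)\le-cx_2$, whereas $g\cdot x=-x_1$. Stopping is therefore strictly optimal when $x_2/x_1>1/c$.

For any initial law, consider a policy that stops no later than the first time $O_n>1/c$. Once the log likelihood ratios of the post-failure signals sum to more than $2L$, (29) gives $O_n>1/\rho\ge1/c$. So the expected delay cost, conditional on the history before failure, is at most $cT_\rho=\zeta$. A false alarm costs at most 1 and excludes any delay cost. The payoff vector $v^\tau$ of the policy thus lies in $[-1,0]^2$.

Apply this to the nominal optimal policy at an interior $x$. We get $V(x')\ge x'\cdot v^\tau\ge V(x)-|x-x'|$ for all $x'$. By symmetry and continuity, 1 is a stake.

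Finally, the policy that stops exactly when $O_n$ first exceeds $1/c$ has false alarm probability $\mathbb E[1/(1+O_\tau)]\le c$ in the nominal model. Hence $V(e_1)\ge-c-\zeta\ge-2\zeta$. ∎
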